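Claude

*Autonomous unpublished manuscript*

Original Paper

# On the Least Favorable True Function for Function Representation with Discrete Variable Basis

**Abstract**

When $s$ basis functions are selected from an orthonormal system of size $N$ by least squares, the empirical loss underestimates the expected loss. The size of this bias is known when the samples are pure Gaussian noise. In this paper, we ask whether pure noise gives the largest bias among the true functions which the model can represent. For $1\le k\le s<N$, we show that it does so among the true functions with at most $k$ nonzero coefficients if and only if $3k\le N+2$. Under this condition, we determine the exact range of the bias. Consequently, for $s<N$, the criterion calibrated on pure noise is conservative for every correctly specified model exactly when $s\le (N+2)/3$. These results hold for every sample size.

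**Key words**

discrete variable basis, best subset selection, expected loss, degrees of freedom, order statistics

## 1. Introduction

A model selection criterion estimates the expected loss by adding a penalty to the empirical loss. For a linear regression model with $s$ fixed basis functions, $N$ samples and noise variance $\sigma_*^2$, the correct penalty is $2s\sigma_*^2/N$, as in the PSE of Barron[1]. It does not depend on the true function. To understand what changes when the basis functions are selectable, as in layered neural networks, Hagiwara, Toda and Usui[4] studied the model which selects $s$ members of an orthonormal system by least squares. They showed that, if the samples are pure noise, $s$ in the penalty must be replaced by $C^{ODV}(s,N)$, the expected sum of the $s$ largest of $N$ independent $\chi^2_1$ variables. They left the case of a nonzero true function open. Hagiwara[3] later found that the asymptotic penalty depends on the unknown number of true components.

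For a general estimator, the correct penalty is a covariance between the samples and the fitted values[2][13], which is now called the degrees of freedom. The covariance inflation criterion of Tibshirani and Knight[10] evaluates it on permuted samples, and so it is also calibrated in the absence of a signal. For a nonzero signal, the closest results concern the Lagrangian form of subset selection, in which a price per basis function is fixed instead of their number. R. J. Tibshirani[11] computed its degrees of freedom for an orthonormal basis, where the coordinates can be treated separately. General bases were treated in [7] and [12]. When the number $s$ is fixed, the coordinates compete with each other. For this case Janson, Fithian and Hastie[6] showed that the degrees of freedom can be arbitrarily large if the true function lies outside the model.

This leaves a question which, to our knowledge, has not been considered. Suppose that the model contains the true function. Is the penalty computed from pure noise then large enough? One may expect so, because a signal which the model can represent should make the selection more stable. We find that this expectation is correct up to a sharp boundary, at which about one third of the coefficients are nonzero.

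In this paper, we first define the model and the losses. We then express the correct penalty through ties between estimated coefficients, and differentiate it with respect to a true coefficient. Next, we determine the sign of this derivative and obtain the best possible lower and upper bounds. Finally, we show that the upper bound fails beyond the boundary and discuss the consequences for model selection.

## 2. Function Representation and Regression Model

The $N$ inputs are fixed, and we identify a function with the vector of its values at them. Let $\boldsymbol\phi_1,\ldots,\boldsymbol\phi_N$ be an orthonormal basis of $\boldsymbol R^N$, and let $\mathcal G_s$ be the set of linear combinations of at most $s$ of these vectors. This is the orthonormal discrete variable basis type function representation of [4]. The associated regression model is denoted by $\mathcal M^{ODV}(s)$.

The samples are
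$$\boldsymbol y=\boldsymbol h+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(\boldsymbol 0,\sigma_*^2\boldsymbol I_N),\tag{1}$$
where $\boldsymbol h$ is the true function. We put
$$\mu_j=\boldsymbol\phi_j^T\boldsymbol h/\sigma_*,\qquad Y_j=\boldsymbol\phi_j^T\boldsymbol y/\sigma_*,\qquad \boldsymbol\mu=(\mu_1,\ldots,\mu_N).\tag{2}$$
The variables $Y_j\sim N(\mu_j,1)$ are independent. The number of nonzero $\mu_j$ is denoted by $k$, so that $\boldsymbol h\in\mathcal G_s$ means $k\le s$. The least squares estimator in $\mathcal G_s$ is
$$\widehat{\boldsymbol g}=\sigma_*\sum_{j\in\widehat J}Y_j\boldsymbol\phi_j,\tag{3}$$
where $\widehat J$ consists of the indices of the $s$ largest $|Y_j|$.

## 3. Loss Function

Let $\boldsymbol y'$ be an independent copy of $\boldsymbol y$. The expectations of the empirical loss and of the expected loss are
$$R_{\rm emp}(s,N)=\frac1N E\|\boldsymbol y-\widehat{\boldsymbol g}\|^2,\qquad R(s,N)=\frac1N E\|\boldsymbol y'-\widehat{\boldsymbol g}\|^2.\tag{4}$$
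Expanding both squares around $\boldsymbol h$ gives the covariance identity[2]
$$R(s,N)=R_{\rm emp}(s,N)+\frac{2\sigma_*^2}{N}\,C(\boldsymbol\mu;s,N),\tag{5}$$
where
$$C(\boldsymbol\mu;s,N)\equiv\frac{E[\boldsymbol\varepsilon^T\widehat{\boldsymbol g}]}{\sigma_*^2}=E\Big[\sum_{j\in\widehat J}(Y_j-\mu_j)Y_j\Big].\tag{6}$$
We call (6) the complexity term and abbreviate it to $C$. For pure noise it is the quantity studied in [4]:
$$C(\boldsymbol 0;s,N)=C^{ODV}(s,N).$$
For every $\boldsymbol\mu$, we have $C=0$ if $s=0$ and $C=N$ if $s=N$. Moreover, $C$ is invariant under permutations and sign changes of the $\mu_j$. We therefore assume below that $1\le s\le N-1$ and $\mu_j\ge0$.

## 4. The Statistical Properties of $\mathcal M^{ODV}(s)$ under a Nonzero True Function

Let $\varphi$ be the standard normal density and put $f_0=2\varphi$. The density of $|Y_j|$ at $t>0$ is
$$f_j(t)=\varphi(t-\mu_j)+\varphi(t+\mu_j)=f_0(t)\,e^{-\mu_j^2/2}\cosh(\mu_jt).\tag{7}$$
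We write $p_j(t)=\Pr(|Y_j|>t)$ and $q_j=1-p_j$. The subscript $0$ refers to a variable with mean zero.

For a set $X$ of indices, $P_X(r)$ denotes the probability that exactly $r$ of the variables $|Y_i|$, $i\notin X$, exceed $t$. It is zero for $r<0$. We write $P_{ij}$ for $P_{\{i,j\}}$, and so on, and we usually omit the argument $t$.

**Lemma 1** *With the sum taken over ordered pairs,*
$$C(\boldsymbol\mu;s,N)=s+\sum_{i\ne j}\int_0^\infty t\,f_if_j\,P_{ij}(s-1)\,dt.\tag{8}$$
*The function $C$ is continuously differentiable in $\boldsymbol\mu$, and*
$$\lim_{\mu_1\to\infty}C(\boldsymbol\mu;s,N)=1+C((\mu_2,\ldots,\mu_N);s-1,N-1).\tag{9}$$

**Proof** For a fixed threshold $t$, Gaussian integration by parts[9] gives the formula used in [11],
$$E\big[(Y_i-\mu_i)Y_i\,;\,|Y_i|>t\big]=p_i(t)+tf_i(t).$$
The index $i$ is selected when $|Y_i|$ exceeds the $s$th largest of the other magnitudes. This order statistic is independent of $Y_i$ and has the density $\sum_{j\ne i}f_jP_{ij}(s-1)$. We integrate the formula against this density and sum over $i$. The terms containing $p_i$ add up to the expected number of selected indices, which is $s$. This proves (8).

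The Gaussian tails of the $f_j$ justify differentiation under the integral sign. As $\mu_1\to\infty$, we have $f_1\to0$ and $p_1\to1$ boundedly, and (9) follows by dominated convergence. □

We now single out the first coordinate. Put $\mu=\mu_1>0$, $u=\mu t$, and
$$w(t)=\varphi(t-\mu)-\varphi(t+\mu)=f_0\,e^{-\mu^2/2}\sinh u,\tag{10}$$
$$\rho_j=f_jP_{1j}(s-1)\quad(j\ge2),\qquad \rho=\sum_{j\ge2}\rho_j.\tag{11}$$
Thus $\rho$ is the density of the $s$th largest of $|Y_2|,\ldots,|Y_N|$, and $\rho_j$ is the part contributed by the index $j$.

**Theorem 1**
$$\frac{\partial C}{\partial\mu_1}=\sum_{j\ge2}\int_0^\infty w\,\rho_j\,\big\{1-u\coth u+\mu_jt\tanh(\mu_jt)\big\}\,dt.\tag{12}$$

**Proof** A prime denotes $d/dt$. We have $\partial p_1/\partial\mu_1=w$ and $\partial f_1/\partial\mu_1=-w'$. For distinct $i,j\ge2$, put $D_{ij}=P_{1ij}(s-2)-P_{1ij}(s-1)$. Conditioning on one variable at a time gives
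$$\frac{\partial}{\partial\mu_1}P_{ij}(s-1)=wD_{ij},\qquad \frac{d}{dt}P_{1j}(s-1)=-\sum_{i\ne1,j}f_iD_{ij}.\tag{13}$$
By the second identity, the sum of $f_if_jD_{ij}$ over distinct $i,j\ge2$ equals $\sum_j\rho_jf_j'/f_j-\rho'$. The pairs containing the index $1$ contribute $2\int tf_1\rho\,dt$ to (8). Hence
$$\frac{\partial C}{\partial\mu_1}=-2\int_0^\infty tw'\rho\,dt+\int_0^\infty tw\Big(\sum_j\rho_j\frac{f_j'}{f_j}-\rho'\Big)dt
=\sum_j\int_0^\infty w\rho_j\Big(1-\frac{tw'}{w}+\frac{tf_j'}{f_j}\Big)dt,$$
where the term with $\rho'$ was integrated by parts. By (7) and (10),
$$tw'/w=u\coth u-t^2,\qquad tf_j'/f_j=\mu_jt\tanh(\mu_jt)-t^2.$$
Substitution gives (12). □

From now on, let $1\le k\le s$ and $\mu_1\ge\cdots\ge\mu_k>0=\mu_{k+1}=\cdots=\mu_N$. We define
$$m=N-k,\qquad \rho_+=\sum_{j=2}^k\rho_j,\qquad \rho_0=m\rho_N,\qquad \eta=\rho_+/\rho_0,$$
so that $\rho=\rho_0+\rho_+$. We also define the positive functions
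$$\alpha(u)=u\coth u-1,\qquad \beta(u)=u\tanh u-\alpha(u)=1-\frac{u}{\sinh u\cosh u}.$$
Since $u\tanh u$ is increasing, Theorem 1 implies
$$-\frac{\partial C}{\partial\mu_1}\ \ge\ \int_0^\infty w\,(\alpha\rho_0-\beta\rho_+)\,dt,\tag{14}$$
with equality if $\mu_1=\cdots=\mu_k$.

For small $u$, we have $\alpha\sim u^2/3$ and $\beta\sim2u^2/3$. Thus two zero coefficients are needed to offset one competing nonzero coefficient. This suggests the condition $m\ge2(k-1)$, which is the same as $3k\le N+2$.

To control $\eta$, we use two facts. First, if $\mu_i\le\mu_j$, then $f_j/f_i$ is nondecreasing in $t$ by (7). The standard consequences of this likelihood ratio order[8] are that
$$p_i\le p_j,\qquad f_i/q_i\le f_j/q_j,\qquad p_j/p_i\ \text{ and }\ q_j/q_i\ \text{ are nondecreasing in }t.\tag{15}$$
Second, for $2\le j\le k$,
$$\frac{P_{1j}(s-1)}{P_{1N}(s-1)}=\frac{p_0P_{1jN}(s-2)+q_0P_{1jN}(s-1)}{p_jP_{1jN}(s-2)+q_jP_{1jN}(s-1)}\ \in\ \Big[\frac{p_0}{p_j},\ \frac{q_0}{q_j}\Big].\tag{16}$$

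## 5. Lower and Upper Bounds in the Case $3k\le N+2$

In this section, we show that the integral in (14) is positive. We prove that the integrand is nonnegative up to a point $t_0$, and we estimate the remaining integral as a whole. We begin with some elementary inequalities. Put
$$S(u)=\frac{\sinh u}{u},\qquad Q(u)=1+\frac23\{S(u)-1\}.$$

**Lemma 2** *The following hold for $u>0$.*

*(a) $\beta\cosh u\le2\alpha Q$ and $Q\le e^{u^2/9}$.*

*(b) $4\beta(1+2\alpha)\le11\alpha$.*

*(c) The function $u^{-3}e^{-u^2/10}\alpha\sinh u$ is nonincreasing.*

**Proof** (a) The function $3u\sinh u\,(2\alpha Q-\beta\cosh u)$ equals
$$2u^2\cosh u-2u\sinh u+\tfrac12u\sinh2u-2\cosh2u+2+3u^2.$$
Its coefficient of $u^{2n}/(2n)!$ is zero for $n\le2$. For $n\ge3$ it is $8n(n-1)+(n-4)2^{2n-1}$, which is positive. The second inequality also holds term by term, because $(2n+1)!/(9^nn!)$ equals $2/3$ at $n=1$ and increases for $n\ge1$.

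(b) The function $\sinh^2u\cosh u\,\{11\alpha-4\beta(1+2\alpha)\}$ equals
$$\tfrac34u(\sinh3u+\sinh u)-\tfrac74(\cosh3u-\cosh u)+8u^2\cosh u-4u\sinh u.$$
Its coefficient of $u^{2n}/(2n)!$ is $\{(2n-7)9^n+6n+7\}/4+32n^2-24n$. This is $0,0,24,40$ for $n=0,1,2,3$, and it is positive for $n\ge4$.

(c) Put $A(u)=\alpha\sinh u=\sum_{n\ge1}a_nu^{2n+1}$, where $a_n=2n/(2n+1)!$. The assertion follows from
$$\Big(3+\frac{u^2}5\Big)A-u\frac{dA}{du}=\frac45\sum_{n\ge1}(n-1)(n-2)a_nu^{2n+1}\ge0.\qquad\square$$

In Lemmas 3, 4 and 5, we assume that
$$2\le k\le s\le N-1,\qquad m\ge2(k-1).\tag{17}$$
Let $F(t)=\int_t^\infty\rho(v)\,dv$. This is the probability that at least $s$ of $|Y_2|,\ldots,|Y_N|$ exceed $t$.

**Lemma 3** *There exists $t_*>0$ with the following properties.*

*(a) For all $t$, $\ \eta\le f_1q_0/(2f_0q_1)$.*

*(b) For all $t$, with $\tau=\min(t,t_*)$,*
$$\eta(t)\le\frac{f_1(t)}{f_0(t)}\cdot\frac{p_0(\tau)}{q_1(\tau)}.$$

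*(c) For $t\ge t_*$, $\ \eta\le\frac12\max_{2\le j\le k}f_j/f_0$.*

*(d) On $[t_*,\infty)$, the function $\rho_0/f_0$ is nonincreasing, and $F\le p_0\rho_0/f_0$.*

**Proof** Part (a) follows from the upper bound in (16), from $f_j/q_j\le f_1/q_1$, and from $(k-1)/m\le1/2$.

To define $t_*$, let $e_r$ be the elementary symmetric polynomial of degree $r$, and put $H=e_{s-1}/e_{s-2}$ in $N-2$ positive variables. The function $H$ is homogeneous of degree one, and it remains defined when one variable is zero. It is nondecreasing in each variable. Indeed, the numerator of a partial derivative is $e_{s-2}^2-e_{s-1}e_{s-3}$ in the other variables, which is nonnegative by Newton's inequality[5]. Therefore
$$\xi(t)\equiv\frac{P_{1N}(s-1)}{P_{1N}(s-2)}=H\Big(\frac{p_2}{q_2},\ldots,\frac{p_{N-1}}{q_{N-1}}\Big)$$
decreases continuously from $\infty$ to $0$. We choose $t_*$ so that $\xi(t_*)=1$.

(b) Consider the event that exactly $s-1$ of $|Y_2|,\ldots,|Y_N|$ exceed $t$. Since $s-1\ge k-1$, on this event the number of indices $2\le j\le k$ with $|Y_j|\le t$ is at most the number of indices $j>k$ with $|Y_j|>t$. Taking expectations on this event, we obtain
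$$\sum_{j=2}^kq_jP_{1j}(s-1)\le m\,p_0P_{1N}(s-2).$$
Together with $f_j/q_j\le f_1/q_1$, this gives
$$\eta\le\frac{f_1}{f_0}\cdot\frac{p_0}{q_1\xi}.$$
For $t\le t_*$ we have $\xi\ge1$, and (b) follows. By homogeneity, $q_1\xi/p_0$ is the value of $H$ at the arguments $(p_i/p_0)(q_1/q_i)$, $2\le i\le N-1$. These are nondecreasing in $t$ by (15). Hence $q_1\xi/p_0$ is nondecreasing, which gives (b) for $t\ge t_*$.

(c) Let $t\ge t_*$. Setting one argument of $H$ equal to zero, we obtain
$$P_{1iN}(s-1)\le P_{1iN}(s-2),\qquad 2\le i\le N-1.\tag{18}$$
Since $p_j\ge p_0$, the ratio in (16) is then at most one. This proves (c).

(d) We have $\rho_0/f_0=mP_{1N}(s-1)$, which is nonincreasing by (13) and (18).

Next, fix $t\ge t_*$. In the probability $F$, replace the exceedance probability $p_0$ of the $m$ variables with mean zero by a parameter $p$, and call the result $G(p)$. Then $G(0)=0$, because $k-1<s$. Moreover,
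$$\frac{dG}{dp}=mP_{1N}(s-1),\qquad \frac{d^2G}{dp^2}=m(m-1)\{P_{1,N-1,N}(s-2)-P_{1,N-1,N}(s-1)\},$$
where the probabilities are computed with $p$. By the monotonicity of $H$, (18) remains valid for $0<p\le p_0$. Thus $G$ is convex on $[0,p_0]$, and $F=G(p_0)\le p_0\,(dG/dp)(p_0)=p_0\rho_0/f_0$. □

We need a few bounds for the normal distribution. The function $tf_0/q_0$ is decreasing, while $q_0/p_0$ and $tf_0/p_0$ are increasing. The values
$$f_0(1)=0.4839\ldots,\quad p_0(1)=0.3173\ldots,\quad f_0(3/2)=0.2590\ldots,\quad p_0(3/2)=0.1336\ldots$$
therefore give
$$tf_0>\tfrac23q_0\ \ (t\le1),\qquad q_0\ge2p_0,\ \ tf_0\ge\tfrac43p_0\ \ (t\ge1),\qquad tf_0\ge\tfrac{11}4p_0\ \ (t\ge\tfrac32).\tag{19}$$
Since $f_0$ is decreasing, we also have
$$e^{\mu^2/2}q_1=q_0+\int_0^tf_0(v)\{\cosh(\mu v)-1\}\,dv\ \ge\ q_0+tf_0\,(S-1)\ \ge\ tf_0S.\tag{20}$$
We put $t_0=\max(t_*,3/2)$.

**Lemma 4** *We have $\beta\rho_+\le\alpha\rho_0$ for $0<t\le t_0$, with strict inequality for $t\le1$.*

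**Proof** By Lemma 2(a), it suffices to show that $\eta\le\cosh u/(2Q)$, strictly for $t\le1$.

If $t\le1$, then Lemma 3(a), (19) and (20) give
$$\eta\le\frac{\cosh u}{2}\cdot\frac{q_0}{q_0+tf_0(S-1)}<\frac{\cosh u}{2Q}.$$
If $1\le t\le t_*$, then Lemma 3(b), (19) and (20) give
$$\eta\le\frac{p_0\cosh u}{q_0+tf_0(S-1)}\le\frac{\cosh u}{2Q}.$$
Finally, let $t_*\le t\le3/2$. By Lemma 2(a), $Q(\mu_jt)\le e^{\mu_j^2/2}$, so that $f_j/f_0\le\cosh(\mu_jt)/Q(\mu_jt)$. The function $\cosh u/Q(u)$ is increasing, since its reciprocal is $\{1/\cosh u+2(\tanh u)/u\}/3$. Hence $f_j/f_0\le\cosh u/Q(u)$, and Lemma 3(c) completes the proof. □

**Lemma 5**
$$I\equiv\int_{t_0}^\infty w\,(\alpha\rho_0-\beta\rho_+)\,dt\ \ge\ 0.$$

**Proof** We first note that
$$a\mapsto e^{-a^2/2}\cosh(at)\ \text{ is increasing on }[0,\sqrt2]\ \text{ if }t\ge3/2.\tag{21}$$
Indeed, its logarithmic derivative $t\tanh(at)-a$ is concave in $a$ and vanishes at $a=0$. It is positive at $a=\sqrt2$, because $\tanh(3/\sqrt2)=0.9716\ldots$. We distinguish two cases.

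*Case 1: $t_*\ge3/2$ or $\mu\ge\sqrt2$.* Put $u_0=\mu t_0$. We claim that
$$\eta(t)\le\frac4{11}\cdot\frac{\cosh u}{S(u_0)}\qquad(t\ge t_0).\tag{22}$$
If $t_*\ge3/2$, then $t_0=t_*$. The claim follows from Lemma 3(b), with (19) and (20) applied at $t_*$.

Otherwise $t_0=3/2$ and $\mu\ge\sqrt2$. By (21), the maximum over $a\ge0$ of
$$e^{-a^2/2}\cosh(3a/2)=\tfrac12e^{9/8}e^{-(a-3/2)^2/2}(1+e^{-3a})$$
is attained at some $a\ge\sqrt2$. It is therefore at most $\frac12e^{9/8}(1+e^{-3\sqrt2})<1.57$. For $t\ge t_0$, the ratio $\cosh(at)/\cosh(at_0)$ is nondecreasing in $a$. Thus Lemma 3(c) gives $\eta\le0.785\cosh u/\cosh u_0$. Since $u_0\ge3/\sqrt2$, we have $\frac4{11}u_0\coth u_0>\frac4{11}\cdot2.18>0.785$. This proves (22).

Now put
$$\zeta=S(u_0)/S(u)\in(0,1],\qquad \chi=(1-\zeta)\,w\beta.$$
Since $\cosh u/S(u)=1+\alpha$, (22) says that $\zeta\eta\le\frac4{11}(1+\alpha)$. Since $\chi(t_0)=0$, integration by parts gives $\int_{t_0}^\infty\chi\rho\,dt=\int_{t_0}^\infty\chi'F\,dt$. Writing $w\beta\rho_+=\zeta w\beta\rho_++\chi\rho-\chi\rho_0$, we obtain
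$$I=\int_{t_0}^\infty\big\{w\alpha\rho_0+\chi\rho_0-\zeta w\beta\rho_+-\chi'F\big\}\,dt.\tag{23}$$
Direct differentiation gives
$$t\zeta'=-\zeta\alpha,\qquad t(w\beta)'=w\{(\alpha+\beta)(2-\beta)-t^2\beta\}.$$
Hence
$$t\chi'\le w\{\zeta\alpha\beta+(1-\zeta)(\alpha+\beta)(2-\beta)\},$$
and the right side is nonnegative because $\beta<1$. By Lemma 3(d) and (19), $F\le\frac4{11}t\rho_0$. Therefore the integrand of (23) is at least $w\rho_0$ times
$$\alpha+(1-\zeta)\beta-\tfrac4{11}\big\{\beta(1+\alpha)+\zeta\alpha\beta+(1-\zeta)(\alpha+\beta)(2-\beta)\big\}.$$
This expression equals
$$\frac{\zeta}{11}\{11\alpha-4\beta(1+2\alpha)\}+\frac{1-\zeta}{11}\{3\alpha-\beta+4\beta^2\}.$$
Both terms are nonnegative by Lemma 2(b), which in particular gives $\beta\le11\alpha/4$. Thus $I\ge0$.

*Case 2: $t_*<3/2$ and $\mu<\sqrt2$.* Here $t_0=3/2$. By Lemma 3(c) and (21), $\eta\le\frac12e^{-\mu^2/2}\cosh u$ for $t\ge t_0$. Lemma 2(a) then gives
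$$1-\frac{\beta\eta}{\alpha}\ \ge\ 1-\exp\Big\{\frac{\mu^2}2\Big(\frac{2t^2}9-1\Big)\Big\}\ \ge\ \frac{\mu^2}2\big(1-e^{2t^2/9-1}\big).$$
The last step uses the convexity of the exponential function and $\mu^2/2\le1$.

Write $w\alpha\rho_0=W(t)\,t^3e^{-4t^2/5}$. Up to a positive constant, $W$ is the product of $\rho_0/f_0$ and $t^{-3}e^{-t^2/5}\alpha\sinh u$. It is nonincreasing on $[t_0,\infty)$ by Lemma 3(d), Lemma 2(c) and $\mu^2\le2$. The factor $1-e^{2t^2/9-1}$ changes sign once, from positive to negative, at $t=3/\sqrt2$. Consequently,
$$I\ \ge\ \frac{\mu^2}2\,W(3/\sqrt2)\int_{3/2}^\infty t^3e^{-4t^2/5}\big(1-e^{2t^2/9-1}\big)\,dt.$$
The substitution $v=t^2$ evaluates the last integral as
$$\frac{e^{-9/5}}2\Big(\frac{35}8-\frac{9315}{1352}\,e^{-1/2}\Big)=\frac{e^{-9/5}}2\,(4.375-4.178\ldots)>0.\qquad\square$$

We can now determine the range of the complexity term.

**Theorem 2** *Suppose that the true function has exactly $k$ nonzero coefficients, where $1\le k\le s\le N-1$ and $3k\le N+2$. Then*
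$$k+C^{ODV}(s-k,N-k)\ <\ C(\boldsymbol\mu;s,N)\ <\ C^{ODV}(s,N).\tag{24}$$
*Every value between the two bounds is attained by such a true function.*

**Proof** If $k=1$, then $\rho_+=0$ and the integral in (14) is positive. If $k\ge2$, it is positive by Lemmas 4 and 5. Hence the partial derivative of $C$ with respect to any largest coefficient is negative.

Consider the path whose coordinates are $\min(\mu_j,a)$, $0\le a\le\mu_1$. It joins $\boldsymbol 0$ to $\boldsymbol\mu$, and only the largest coordinates move along it. Thus $C$ decreases strictly along the path, which proves the upper bound.

Next, let $\mu_1$ increase to infinity. Again $C$ decreases strictly, and (9) gives
$$C(\boldsymbol\mu;s,N)>1+C((\mu_2,\ldots,\mu_N);s-1,N-1).$$
For $k=1$ this is the lower bound. For $k\ge2$ the triple $(k-1,s-1,N-1)$ satisfies the hypotheses, and the lower bound follows by induction.

The upper bound is approached as $\boldsymbol\mu\to\boldsymbol 0$. By (9), the lower bound is approached when the $k$ nonzero coefficients are sent to infinity one after another. The last assertion follows from the continuity of $C$ on the connected set $(0,\infty)^k$. □

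## 6. The Case $3k>N+2$

We next show that the condition of Theorem 2 cannot be relaxed for any $s$ and $N$, and we estimate the size of the failure.

**Theorem 3** *Let $k\le s\le N-1$, and let $\boldsymbol\mu$ have $k$ coordinates equal to $\mu>0$ and the others equal to zero.*

*(a) If $3k>N+2$, then $C(\boldsymbol\mu;s,N)>C^{ODV}(s,N)$ for all sufficiently small $\mu$.*

*(b) For every $0<\delta<1/3$, there exist $\mu,c>0$ such that*
$$C(\boldsymbol\mu;s,N)\ge C^{ODV}(s,N)+cN$$
*whenever $N$ is sufficiently large and $(1/3+\delta)N\le k\le s\le(1-\delta)N$.*

*(c) If $k=s=N-1$ and $\mu=1+\sqrt{2\log N}$, then $C(\boldsymbol\mu;s,N)\ge N+0.4\sqrt{\log N}$ for all sufficiently large $N$.*

**Proof** By symmetry and the case of equality in (14),
$$\frac{dC}{d\mu}=k\int_0^\infty w(\beta\rho_+-\alpha\rho_0)\,dt=k\int_0^\infty w\,\frac{\beta\eta-\alpha}{1+\eta}\,\rho\,dt.\tag{25}$$
As $\mu\to0$, we have $w\sim\mu tf_0$, $\alpha\sim u^2/3$ and $\beta\sim2u^2/3$, uniformly for $t$ in compact subsets of $(0,\infty)$. For $\mu\le1$, we also have
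$$w(\alpha+\beta)\le\mu^3t^3f_0\cosh t.\tag{26}$$

(a) Let $\rho^\circ$ be the density $\rho$ at $\boldsymbol\mu=\boldsymbol 0$. Each $\rho_j$ is bounded by one and tends to $\rho^\circ/(N-1)$. Dominated convergence gives
$$\lim_{\mu\to0}\frac1{\mu^3}\frac{dC}{d\mu}=\frac{k\,(3k-N-2)}{3(N-1)}\int_0^\infty t^3f_0\,\rho^\circ\,dt>0,$$
which proves (a).

(b) Choose $0<t_-<t_+$ so that $p_0(t_-)>1-\delta/2$ and $\Pr(|1+Z|>t_+)<1/4$, where $Z\sim N(0,1)$. By Chebyshev's inequality for the number of exceedances, $\int_{t_-}^{t_+}\rho\,dt\to1$ as $N\to\infty$. The convergence is uniform in $\mu\le1$ and in the permitted $k$ and $s$.

For large $N$, we have $(k-1)/m\ge1/2+\delta$. The lower bound in (16) then gives
$$\eta\ge\Big(\frac12+\delta\Big)\frac{f_1p_0}{f_0p_1}.$$
The last fraction tends to one uniformly on $[t_-,t_+]$ as $\mu\to0$, and $(\beta\eta-\alpha)/(1+\eta)$ is increasing in $\eta$. Hence there exist $\bar\mu\in(0,1]$ and $c_1>0$, depending only on $\delta$, such that the integrand of (25) is at least $c_1\mu^3\rho$ on $[t_-,t_+]$ for all $\mu\le\bar\mu$.

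By (26), the integrand is at least $-c_2\mu^3\rho$ everywhere, where $c_2$ is an absolute constant. Thus $dC/d\mu\ge kc_1\mu^3/2$ for $\mu\le\bar\mu$ and large $N$. Integration over $[0,\bar\mu]$ proves (b).

(c) In (8), keep only the pairs with $i,j\le k$. The normal tail bound gives $f_1\ge(\mu-t)_+\,q_1$, where $a_+=\max(a,0)$. Therefore
$$C-s\ \ge\ k(k-1)\int_0^\infty tf_1^2\,p_1^{k-2}p_0\,dt\ \ge\ E\big[V(\mu-V)_+\,p_0(V)\big].$$
Here $V$ is the second smallest of $|Y_1|,\ldots,|Y_k|$, whose density is $k(k-1)q_1f_1p_1^{k-2}$.

The two smallest of $N-1$ independent standard normal variables both differ from $-\sqrt{2\log N}$ by amounts which tend to zero in probability. Hence $V\to1$ in probability, and
$$C\ge N-1+\{p_0(1)-o(1)\}\sqrt{2\log N}.$$
Since $\sqrt2\,p_0(1)>0.44$, (c) follows. □

## 7. Discussion

We now apply the results to model selection, regarding $\sigma_*^2$ as known. The analysis of pure noise in [4] suggests the criterion
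$$\mathrm{PSE}_0(s)=\frac1N\|\boldsymbol y-\widehat{\boldsymbol g}\|^2+\frac{2\sigma_*^2}N\,C^{ODV}(s,N).$$
By (5), its bias is
$$E[\mathrm{PSE}_0(s)]-R(s,N)=\frac{2\sigma_*^2}N\big\{C^{ODV}(s,N)-C(\boldsymbol\mu;s,N)\big\}.\tag{27}$$
Theorem 2, together with Theorem 3(a) for $k=s$, answers the question of the introduction.

**Corollary 1** *Let $1\le s\le N-1$. The inequality $E[\mathrm{PSE}_0(s)]\ge R(s,N)$ holds for every true function in $\mathcal G_s$ if and only if $3s\le N+2$.*

In this range, $C^{ODV}(s,N)$ is the smallest constant which makes the criterion conservative, since the bias vanishes for pure noise. Beyond it, Theorem 3(b) shows that the expected loss can be underestimated by an amount which does not vanish as $N\to\infty$. By Theorem 3(c), a model with $N-1$ basis functions can even need a larger penalty than the model with all $N$. Degrees of freedom exceeding the dimension were exhibited in [6]. Here the excess is unbounded as $N$ grows, although the basis is orthonormal and the model is correct.

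The condition in Theorem 2 restricts the true function and not the size of the model. For a sparse true function, it therefore controls all larger models at once.

**Corollary 2** *Suppose that the true function has $k\ge1$ nonzero coefficients and $3k\le N+2$. Then, for every $s$ with $k\le s\le N-1$,*
$$0<E[\mathrm{PSE}_0(s)]-R(s,N)<\frac{2\sigma_*^2}N\big\{C^{ODV}(k,N)-k\big\}.$$

**Proof** The $(k+i)$th largest of $N$ numbers is at most the $i$th largest of any $N-k$ of them. Hence $C^{ODV}(s,N)\le C^{ODV}(k,N)+C^{ODV}(s-k,N-k)$. The assertion follows from (24) and (27). □

This bound depends neither on $s$ nor on the sizes of the true coefficients. It is of order at most $k\sigma_*^2\log N/N$ by Lemma 6 of [4]. In contrast, (8) shows that $C>s$ for $1\le s\le N-1$, so the ordinary PSE underestimates the expected loss for every true function.

Finally, we show that orthonormality cannot be dropped from Theorem 2.

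**Example** Let $N=2$, $s=1$ and $\sigma_*=1$. Take the basis $\boldsymbol\phi_1=(1,0)^T$, $\boldsymbol\phi_2=(1,\delta)^T$, and let $\delta\to0^+$. For $\boldsymbol h=\boldsymbol 0$, the least squares estimator tends to $(\varepsilon_1,0)^T$, so that $E[\boldsymbol\varepsilon^T\widehat{\boldsymbol g}]\to1$.

For $\boldsymbol h=\boldsymbol\phi_1/\delta$, the two lines of the model, translated by $-\boldsymbol h$, tend to parallel lines at distance one. The first coordinate of $\widehat{\boldsymbol g}-\boldsymbol h$ tends to $\varepsilon_1$, and the second tends almost surely to the indicator of $\varepsilon_2>1/2$. Thus $E[\boldsymbol\varepsilon^T\widehat{\boldsymbol g}]\to1+\varphi(1/2)$. Both limits are justified by $\|\widehat{\boldsymbol g}-\boldsymbol h\|\le2\|\boldsymbol\varepsilon\|$. For small $\delta$, pure noise is therefore not the worst case, although $3s\le N+2$. □

## 8. Conclusion

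In this paper, we studied how the gap between the expected loss and the empirical loss depends on the true function when $s$ of $N$ orthonormal basis functions are selected by least squares. For $1\le k\le s<N$, we showed that pure noise maximizes this gap over the true functions with at most $k$ nonzero coefficients exactly when $3k\le N+2$. Under this condition, the complexity term of a true function with $k$ nonzero coefficients ranges over the whole open interval between $k+C^{ODV}(s-k,N-k)$ and $C^{ODV}(s,N)$. Thus the quantity computed for pure noise gives both sharp bounds in the presence of a signal.

For $3k>N+2$, we showed that pure noise is not the worst case, but we did not determine the least favorable true function. It also remains open whether a similar boundary exists for non-Gaussian noise, or for continuous basis parameters such as those of 3-layered neural networks.

## References

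[1] Barron A. R. : "Predicted Squared Error : A Criterion for Automatic Model Selection", In *Self-Organizing Methods in Modeling*, S. Farlow, ed., Marcel Dekker, pp.87–103, (1984).

[2] Efron B. : "How Biased is the Apparent Error Rate of a Prediction Rule?", *J. Amer. Statist. Assoc.*, **81**, pp.461–470, (1986).

[3] Hagiwara K. : "On the Expected Prediction Error of Orthogonal Regression with Variable Components", *IEICE Trans. Fundamentals*, **E89-A**, 12, (2006).

[4] Hagiwara K., Toda N. and Usui S. : "On the Statistical Properties of Function Representation with Discrete Variable Basis under Squared Error Loss", *Res. Rep. Fac. Eng. Mie Univ.*, **20**, pp.63–81, (1995).

[5] Hardy G. H., Littlewood J. E. and Pólya G. : "Inequalities", 2nd ed., Cambridge University Press, Section 2.22, (1952).

[6] Janson L., Fithian W. and Hastie T. J. : "Effective Degrees of Freedom : A Flawed Metaphor", *Biometrika*, **102**, pp.479–485, (2015).

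[7] Mikkelsen F. R. and Hansen N. R. : "Degrees of Freedom for Piecewise Lipschitz Estimators", *Ann. Inst. H. Poincaré Probab. Statist.*, **54**, pp.819–841, (2018).

[8] Shaked M. and Shanthikumar J. G. : "Stochastic Orders", Springer, Section 1.C, (2007).

[9] Stein C. M. : "Estimation of the Mean of a Multivariate Normal Distribution", *Ann. Statist.*, **9**, pp.1135–1151, (1981).

[10] Tibshirani R. and Knight K. : "The Covariance Inflation Criterion for Adaptive Model Selection", *J. Roy. Statist. Soc. B*, **61**, pp.529–546, (1999).

[11] Tibshirani R. J. : "Degrees of Freedom and Model Search", *Statistica Sinica*, **25**, pp.1265–1296, (2015).

[12] Tibshirani R. J. and Rosset S. : "Excess Optimism : How Biased is the Apparent Error of an Estimator Tuned by SURE?", *J. Amer. Statist. Assoc.*, **114**, pp.697–712, (2019).

[13] Ye J. : "On Measuring and Correcting the Effects of Data Mining and Model Selection", *J. Amer. Statist. Assoc.*, **93**, pp.120–131, (1998).
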